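\documentclass[a4paper,10pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label={\rm(\roman*)}}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\X{\mathbb X}
\def\N{\mathcal N}
\def\cG{\mathcal G}
\def\cR{\mathcal R}
\def\e{\mathrm e}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}
\def\TV{\operatorname{TV}}

\begin{document}
\title{The Gaussian sample size of linear regression\\ with approximately sparse structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many observations $N$ of the Gaussian sequence model are needed to reproduce, in Le Cam's sense, $n$ observations of a linear regression with $p$ predictors. Predictors and errors are Gaussian with known covariances, the predictor covariance has spectrum bounded away from zero and infinity (as for KMS matrices), and $p$ is at most polynomial in $n$. For every solid parameter set that is quadratically convex or permutation invariant, and for $\liminf N/n>1$, we prove that the threshold is $\sqrt N=\sqrt n+\sqrt m$ to first order. Here $m$ is the point at which an explicit $m$-term approximation error becomes $o(n^{-1/2})$.

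Suppose in particular that $p/n\to c\in(0,\infty)$ and $|\beta_j|\le b_j$ for a fixed nonincreasing square-summable sequence. If $b_j=o(j^{-3/4})$, the two models are asymptotically equivalent up to $o(n)$ observations. Otherwise the critical ratio $N/n$ jumps to the Marchenko--Pastur edge $(1+\sqrt c)^2$, its value for unrestricted coefficients. When the order of the coefficients is unknown, the same dichotomy holds with the condition $b_j=o(j^{-1})$.

\medskip
{\small\noindent{\em MSC}: 62B15, 62J05, 60B20

\noindent{\em Keywords:} linear regression, approximate sparsity, asymptotic normality, Le Cam deficiency, Marchenko--Pastur law}
\end{abstract}

\section{Introduction}

We work with the Gaussian linear model
\begin{equation}\label{model}
Y=\X\beta+\varepsilon,\qquad \beta\in\Theta\subset\R^p,
\end{equation}
in which the $n$ rows of $\X$ are independent $\N(0,\Sigma)$ vectors and $\varepsilon\sim\N(0,I_n)$ is independent of $\X$. The matrix $\Sigma$ is known, and the known error variance has been scaled to one. All of $p$, $\Sigma$ and $\Theta$ may depend on $n$, subject to
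\begin{equation}\label{ass}
p\le n^K,\qquad \kappa^{-1}I_p\preceq\Sigma\preceq\kappa I_p
\end{equation}
for fixed $K,\kappa\ge1$. The Kac--Murdock--Szeg\H{o} (KMS) matrix $(\rho^{|i-j|})$, $|\rho|<1$, is covered with $\kappa=(1+|\rho|)/(1-|\rho|)$.

For KMS designs with $p/n\to c$, \citet{JL} proved that $\|\X'Y\|^2$ is asymptotically normal, with a view to testing under approximate sparsity. Their second theorem assumes $\sum_{j>p}\beta_j^2=o(p^{-1/2})$, and their leading example is $\beta_j=j^{-1}$. We ask when approximate sparsity makes the \emph{whole experiment} normal, so that all statistics and tests can be treated at once. Their tail condition and their example turn out to mark the two exact boundaries for this question.

Let $\cR_n$ be the experiment of observing $(\X,Y)$. For real $N>0$, let $\cG_N$ be the Gaussian sequence experiment of observing
\begin{equation}\label{seq}
Z\sim\N(\beta,N^{-1}\Sigma^{-1}),\qquad\beta\in\Theta .
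\end{equation}
The two have the same Fisher information when $N=n$. The deficiency of $\mathcal E=(P_\beta)$ with respect to $\mathcal F=(Q_\beta)$ is
\[
\delta(\mathcal E,\mathcal F)=\inf_M\sup_{\beta\in\Theta}\TV(MP_\beta,Q_\beta),
\]
where $M$ ranges over Markov kernels and $\TV$ is the total variation distance, with values in $[0,1]$. If $\delta(\cG_N,\cR_n)\to0$, a regression sample can be manufactured from $Z$ without knowing $\beta$. Every lower bound for a uniformly bounded loss in $\cG_N$ then holds asymptotically in $\cR_n$; see \citet{LY}. We determine how large $N$ must be for this.

Earlier equivalence theorems for regression take $N=n$. For nonparametric regression on an interval they require smoothness above $1/2$ \citep{BL,BCLZ,Reiss}, and equivalence can fail at $1/2$ \citep{BZ}. Functional and additive regression are treated by \citet{Meister} and \citet{JMR}. In high-dimensional linear regression, particular minimax risks have been compared with those of the sequence model by \citet{RWY}, \citet{Dicker} and \citet{GGWM}. Comparing experiments at different sample sizes goes back at least to \citet{LeCam}, and \citet{GNZ} use it to bracket one experiment between two others.

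Two known facts bear directly on our problem. By \citet{HT}, $\cG_N$ dominates the model with a fixed design $\X$ exactly when $\X'\X\preceq N\Sigma$. Hence $N$ slightly above $(\sqrt n+\sqrt p)^2$ is always enough. On the other side, the detection boundaries of \citet{ITV} show that for large $p$ regression can outperform the sequence model, because $\|Y\|^2$ detects signals of squared norm $n^{-1/2}$. To our knowledge, the required sample size has not been identified before for any of the sparse classes below.

We prove that $p$ in the first bound can be replaced by the number of predictors that carry all but $o(n^{-1/2})$ of $\|\beta\|^2$. The other predictors cannot just be discarded: that would need $o(n^{-1})$. For two large families of parameter sets we then prove that the resulting bound is sharp, constant included. For ordered coefficients this gives equivalence up to $o(n)$ observations at every smoothness above $1/4$. For sparse coefficients it shows that a Gaussian sample of size about $p\gg n$ can be necessary even when $\beta$ is consistently estimable from $n$ observations.

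We write $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\dots$ for the ordered absolute coordinates, and $\beta_J$ for $\beta$ with the coordinates outside $J$ set to zero. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants $C$ do not depend on $n$ and may change between occurrences. All limit statements remain valid along subsequences of $n$.

Section~\ref{sec:main} states the theorems. Section~\ref{sec:design} constructs the randomizations between the two experiments. Section~\ref{sec:aux} contains the lemmas on parameter sets and the central lower bound, and Section~\ref{sec:proofs} assembles the proofs. Decaying coefficients are worked out in Section~\ref{sec:example}. Two technical estimates are left to the Appendix.

\section{Main results}\label{sec:main}

A nonempty set $\Theta$ is \emph{solid} if $\beta\in\Theta$ and $|\tilde\beta_j|\le|\beta_j|$ for all $j$ imply $\tilde\beta\in\Theta$. We consider two types of solid sets, and attach to each an approximation error $e_N(m)$, $m\ge0$.
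\begin{itemize}
\item[(Q)] $\Theta$ is quadratically convex in the sense of \citet{DLM}, that is, $\{(\beta_j^2)_{j\le p}:\beta\in\Theta\}$ is convex. Examples are hyperrectangles and Sobolev ellipsoids. We put
\begin{equation}\label{eQ}
e_N(m)=\sup_{\beta\in\Theta}\sum_{j>m}|\beta|_{(j)}^2 .
\end{equation}
\item[(S)] $\Theta$ is invariant under permutations of the coordinates. Examples are the $k$-sparse vectors and the strong and weak $\ell_q$ balls. With $L=\log(\e+p/N)$, we put
\begin{equation}\label{eS}
e_N(m)={\bf 1}_{\{m<p\}}\sup_{\beta\in\Theta}\sum_{j=1}^p\min\{\beta_j^2,L/N\}.
\end{equation}
\end{itemize}
The first quantity is the error of the best $m$-term approximation. The second measures the signal lost when the predictors have to be screened from the data. For a set of both types either definition may be used.

\begin{Theorem}\label{th:main}
Assume \eqref{ass}, and let the solid sets $\Theta=\Theta_n$ be all of type {\rm(Q)} or all of type {\rm(S)}. Let $N=N_n$ satisfy $\liminf N/n>1$, and put
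\[
m_N=(\sqrt N-\sqrt n)^2 .
\]
\begin{enumerate}
\item If $\sqrt n\,e_N((1-\eta)m_N)\to0$ for some $\eta\in(0,1)$, then $\delta(\cG_N,\cR_n)\to0$.
\item If $\liminf\sqrt n\,e_N((1+\eta)m_N)>0$ for some $\eta>0$, then $\liminf\delta(\cG_N,\cR_n)>0$.
\item If $\sqrt n\,e_N((1+\eta)m_N)\to\infty$ for some $\eta>0$, then $\delta(\cG_N,\cR_n)\to1$.
\end{enumerate}
\end{Theorem}

We call the two models \emph{equivalent up to $o(n)$ observations} if, for every $\epsilon\in(0,1)$,
\begin{equation}\label{near}
\delta(\cG_{(1+\epsilon)n},\cR_n)\to0\quad\text{and}\quad\delta(\cR_n,\cG_{(1-\epsilon)n})\to0 .
\end{equation}
Under \eqref{near}, an asymptotic statement about uniformly bounded losses passes from either model to the other, provided it is insensitive to a factor $1+o(1)$ in the sample size.

\begin{Theorem}\label{th:near}
Assume \eqref{ass}, and let the solid sets $\Theta_n$ be all of type {\rm(Q)} or all of type {\rm(S)}. Then \eqref{near} holds for every $\epsilon\in(0,1)$ if and only if
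\begin{equation}\label{crit}
\sqrt n\,e_n(an)\to0\qquad\text{for every }a>0 .
\end{equation}
\end{Theorem}

For exactly sparse vectors we have $e_N(m)=kL/N$ whenever $m<p$. Theorem~\ref{th:main} therefore specializes as follows.

\begin{Corollary}\label{cor:sparse}
Assume \eqref{ass} and $\liminf N/n>1$. Let $\Theta$ consist of all vectors with at most $k=k_n\le p$ nonzero coordinates.
\begin{enumerate}
\item If $\liminf N/(\sqrt n+\sqrt p)^2>1$, then $\delta(\cG_N,\cR_n)\to0$.
\item If $\limsup N/(\sqrt n+\sqrt p)^2<1$, then $\delta(\cG_N,\cR_n)\to0$ if and only if
\[
\sqrt n\,k\log(\e+p/N)/N\to0 .
\]
If this ratio tends to infinity, the deficiency tends to one.
\end{enumerate}
\end{Corollary}

For example, with $k\sim n^{9/10}$ and $p\sim n^{4/3}$ the threshold is $N\sim n^{4/3}$, although $k\log p=o(n)$.

\begin{remark}
The upper bound, Proposition~\ref{pr:up}, holds for arbitrary $\Theta$, $p$ and positive definite $\Sigma$. We prove that it is sharp for sets of types (Q) and (S), and to first order in $N$. We do not determine the smallest excess $N-n$ when it is $o(n)$.
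\end{remark}

\section{Properties of the Gaussian design}\label{sec:design}

We use three known facts.
\begin{itemize}
\item[(F1)] A $1$-Lipschitz function of a standard normal vector exceeds its mean by more than $x$ with probability at most $\e^{-x^2/2}$. For an $a\times b$ standard normal matrix with $a\ge b$, the same bound holds for each of the events $s_{\max}>\sqrt a+\sqrt b+x$ and $s_{\min}<\sqrt a-\sqrt b-x$, where $s_{\max},s_{\min}$ are the extreme singular values \citep{DS}.
\item[(F2)] For positive definite $S_1,S_2$ \citep[Theorem 1.1]{DMR},
\[
\TV(\N(0,S_1),\N(0,S_2))\le\tfrac32\|S_1^{-1/2}(S_2-S_1)S_1^{-1/2}\|_F .
\]
\item[(F3)] Let $X$ be an $n\times p$ standard normal matrix and $Y=Xh+\varepsilon$. Then $W=\|Y\|^2/(1+\|h\|^2)$ is $\chi^2_n$ and, given $Y$,
\[
X'Y\sim\N(Wh,\ \|Y\|^2I_p-Whh').
\]
This follows by regressing $X$ on $Y$. It is the conditional form of the variance-gamma representation in \citet[Proposition 3.1]{JL}.
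\end{itemize}

The first proposition manufactures a regression sample. The predictors outside a given subspace must be correlated with a residual that is not observed. We correlate them with an observable unbiased substitute for that residual.

\begin{Proposition}\label{pr:up}
Let $\Sigma$ be positive definite and let $\mathcal L\subset\R^p$ be a subspace of dimension $m$. Let $x>0$, $s=\sqrt n+\sqrt{m+1}+x$ and $N>s^2$. There is a Markov kernel from $\cG_N$ to $\cR_n$ whose total variation error at each $\beta\in\R^p$ is at most
\begin{equation}\label{up}
\e^{-x^2/2}+7\Big(\sqrt n+\frac{N\sqrt{\min(m,n)}}{N-s^2}\Big)\min_{b\in\mathcal L}\|\Sigma^{1/2}(\beta-b)\|^2 .
\end{equation}
\end{Proposition}

\begin{proof}
After a known linear change of variables, $\Sigma=I_p$ and $\mathcal L$ is spanned by the first $m$ coordinate vectors. Partition $\beta=(h_1,h_2)$, $\X=(X_1,X_2)$ and $Z=(Z_1,Z_2)$ accordingly, and put $t=\|h_2\|$. We may assume $t\le1$, since otherwise the bound exceeds one.

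Independently of $Z$, draw independent standard normal arrays $X_1\in\R^{n\times m}$, $g\in\R^n$ and $G\in\R^{n\times(p-m)}$. By (F1), the event $\mathcal A=\{\|(X_1,g)\|\le s\}$ has probability at least $1-\e^{-x^2/2}$. Off $\mathcal A$ the output is arbitrary. On $\mathcal A$, put $F=I_n-X_1X_1'/N$ and $u=F^{-1/2}g$. Since $NF-gg'\succ0$, we have $\|u\|^2<N$. We can therefore output $X_1$ together with
\[
Y=X_1Z_1+F^{1/2}g,\qquad X_2=uZ_2'+(I_n-uu'/N)^{1/2}G .
\]
Given $(X_1,g,Z_1)$, the matrix $X_2$ has the law of $uh_2'+G$. At a total cost of $\P(\mathcal A^c)$, it is thus enough to fix $X_1$ with $\|X_1\|\le s$, leave $g$ unconditioned, and compare $(Y,uh_2'+G)$ with the true conditional law of $(Y,X_2)$.

Let $R=Y-X_1h_1$. In the construction $R=X_1(Z_1-h_1)+F^{1/2}g$, so
\[
\E RR'=I_n,\qquad\E uR'=I_n,\qquad\E uu'=F^{-1}.
\]
If $t=0$ the two laws coincide. If $t>0$, then under both laws the restriction of $X_2$ to $h_2^\perp$ is standard normal and independent of the centered normal vector $(R,X_2h_2/t)$. The true and the constructed covariance matrices of this vector are, respectively,
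\[
S_1=\begin{pmatrix}(1+t^2)I_n&tI_n\\ tI_n&I_n\end{pmatrix},\qquad
S_2=\begin{pmatrix}I_n&tI_n\\ tI_n&I_n+t^2F^{-1}\end{pmatrix}.
\]
As $S_1\succeq I_{2n}/3$, (F2) bounds the distance by $\frac92t^2(n+\|F^{-1}\|_F^2)^{1/2}$. At most $\min(m,n)$ eigenvalues of $F^{-1}$ differ from one, and none exceeds $N/(N-s^2)$. This gives \eqref{up}.
\end{proof}

The opposite direction only needs a consistent estimator. Localizing by sample splitting is a standard device; see \citet{Nussbaum}.

\begin{Proposition}\label{pr:down}
Assume \eqref{ass}. Suppose that there are families $\mathcal J_n$ of subsets of $\{1,\dots,p\}$ with
\[
\log|\mathcal J_n|+\max_{J\in\mathcal J_n}|J|=o(n),\qquad\sup_{\beta\in\Theta}\min_{J\in\mathcal J_n}\|\beta_{J^c}\|\to0 .
\]
Then $\delta(\cR_n,\cG_N)\to0$ for $N=(1-\epsilon)n$ and every $\epsilon\in(0,1)$.
\end{Proposition}

\begin{proof}
Use the first $n_1=\lfloor\epsilon n/2\rfloor$ observations, with design $\X_1$ and errors $\varepsilon_1$, to compute the least squares estimator $\hat\beta$ over vectors supported on a member of $\mathcal J_n$. Let $\hat J$ be the selected member and let $J$ minimize $\|\beta_{J^c}\|$. Comparing the residuals of $\hat\beta$ and $\beta_J$ gives
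\[
\|\X_1(\hat\beta-\beta_J)\|\le2\|\Pi_{J\cup\hat J}\,\varepsilon_1\|+2\|\X_1\beta_{J^c}\|,
\]
where $\Pi_I$ projects onto the span of the columns indexed by $I$. By (F1) and a union bound over $\mathcal J_n$, the first term is $o_P(\sqrt n)$, and with probability tending to one the left side is at least $\frac12\sqrt{n_1/\kappa}\,\|\hat\beta-\beta_J\|$. The second term is $o_P(\sqrt n)$ by Markov's inequality. Hence $h=\Sigma^{1/2}(\beta-\hat\beta)\to0$ in probability, uniformly on $\Theta$.

Condition on $\hat\beta$. Whitening the other $n_2=n-n_1$ observations and subtracting the fitted values gives $Y^*=Xh+\varepsilon$ with standard normal $X$. With probability tending to one, $v=1/N-\|Y^*\|^2/n_2^2$ is positive. In that case add independent $\N(0,vI_p)$ noise to $X'Y^*/n_2$. By (F3), given $Y^*$ the result has law
\[
\N\big(Wh/n_2,\ I_p/N-Whh'/n_2^2\big),\qquad W\sim\chi^2_{n_2}.
\]
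Its distance from $\N(h,I_p/N)$ is at most $\sqrt N\|h\|\,|W/n_2-1|+\frac32NW\|h\|^2/n_2^2=o_P(1)$, uniformly on $\Theta$. Multiplying by $\Sigma^{-1/2}$ and adding $\hat\beta$ yields the required kernel.
\end{proof}

\section{Some auxiliary lemmas}\label{sec:aux}

The first two lemmas show that a small value of $e_N$ allows predictors to be selected, and that a large value provides a prior with independent coordinates.

\begin{Lemma}\label{lem:Q}
Let $\Theta$ be solid of type {\rm(Q)}, let $m\ge1$ be an integer, and let $e=e_N(m)$ be given by \eqref{eQ}.
\begin{enumerate}
\item For $a\in(0,1)$ there is a set $J$ with $|J|\le m/(1-a)$ and $\sup_\Theta\|\beta_{J^c}\|^2\le e/a$.
\item If $b>0$ and $2mb^2<e$, there is a $p\times m$ matrix $O$ with orthonormal columns such that $O\{-b,b\}^m\subset\Theta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $\mathcal Q=\{q\in[0,1]^p:\sum q_j\le m\}$. Then $\sum_{j>m}|\beta|_{(j)}^2=\min_{\mathcal Q}\sum(1-q_j)\beta_j^2$. The set $\mathcal Q$ is compact and convex, and the vectors $(\beta_j^2)$ form a convex set. By the minimax theorem, a single $q\in\mathcal Q$ satisfies $\sum(1-q_j)\beta_j^2\le e$ on all of $\Theta$. Take $J=\{j:q_j\ge1-a\}$.

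(ii) Choose $\beta\in\Theta$ with $\sum_{j>m}|\beta|_{(j)}^2\ge2mb^2$. We find disjoint sets $J_1,\dots,J_m$ with $\|\beta_{J_l}\|\ge b$. If $|\beta|_{(m)}\ge b$, singletons will do. Otherwise, collect the coordinates of rank above $m$ one at a time, and close a block as soon as its squared norm reaches $b^2$. Each block has squared norm below $2b^2$, so at least $m$ blocks are closed. Since $\Theta$ is solid, the columns $\beta_{J_l}/\|\beta_{J_l}\|$ have the required property.
\end{proof}

\begin{Lemma}\label{lem:S}
Assume \eqref{ass}.
\begin{enumerate}
\item Let $\zeta>0$, $a\ge4$, $Z\sim\N(\beta,(\zeta N)^{-1}\Sigma^{-1})$ and $\hat J=\{j:Z_j^2>aL/N\}$. With $f(\beta)=\sum\min\{\beta_j^2,L/N\}$,
\[
\E|\hat J|\le Nf(\beta)+2p\,\e^{-\zeta aL/(8\kappa)},\qquad\E\|\beta_{\hat J^c}\|^2\le4(a+\kappa/\zeta)f(\beta).
\]
\item Let $\Theta$ be solid of type {\rm(S)} and contain a vector with coordinates $a_1\ge\dots\ge a_p\ge0$. Put $a_i=0$ for $i>p$, and let $k\in\mathbb N$ and $q\in(0,1/2]$. Draw the coordinates of $\beta$ independently as follows. With probability $q$, pick $I$ uniformly from $\{1,\dots,p\}$ and take $\pm a_{k+I}$ with a fair sign; otherwise take zero. Then $\P(\beta\notin\Theta)\le7\e^{-k}$.
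\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Put $x=\sqrt{aL/N}$ and note that $\Var Z_j\le\kappa/(\zeta N)$. At most $Nf(\beta)$ coordinates have $|\beta_j|>x/2$. Each of the others is selected with probability at most $2\e^{-\zeta aL/(8\kappa)}$. This proves the first bound. For the second, the coordinates with $|\beta_j|\le2x$ contribute at most $4af(\beta)$. There are at most $Nf(\beta)$ others, and for each of them Chebyshev's inequality gives $\beta_j^2\P(j\notin\hat J)\le4\kappa/(\zeta N)$.

(ii) The number $T_i$ of picks with $I\le i$ is binomial with mean at most $i/2$. By Chernoff's bound,
\[
\sum_{i\ge1}\P(T_i>k+i)\le\sum_{i\ge1}\e^{(\e-1)i/2-k-i}\le7\e^{-k}.
\]
Suppose that $T_i\le k+i$ for all $i$. The $l$-th smallest pick $I$ then satisfies $l\le T_I\le k+I$. Hence $|\beta|_{(l)}\le a_l$ for all $l$, and $\beta\in\Theta$.
\end{proof}

The next lemma is the core of the lower bound. Along the leading eigenvectors of the whitened design, regression estimates the parameter better than any randomization of $Z$ can. The gain is small compared with the loss itself, so we first subtract a term that removes the dominant fluctuations.

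\begin{Lemma}\label{lem:low}
Assume \eqref{ass}, $N\ge n$, $m\le p$, $m/n\to c'\in(0,\infty]$ and, for a fixed $\epsilon>0$,
\[
\nu:=(\sqrt n+\sqrt m)^2/N\ge1+\epsilon .
\]
Let $\theta\in\R^m$ have i.i.d.\ symmetric coordinates with variance $\tau$ and $|\theta_j|\le t$, where
\begin{equation}\label{prior}
t^2\le\frac{\log\nu}{144K\kappa^3},\qquad\tau\nu\sqrt n=\lambda
\end{equation}
for a fixed $\lambda>0$. Suppose that $\P(O\theta/\sqrt N\in\Theta)\to1$ for some $p\times m$ matrices $O$ with orthonormal columns. Then
\[
\liminf\delta(\cG_N,\cR_n)\ge\frac{\lambda^2}{\lambda^2+C_0},
\]
where $C_0$ depends only on $K,\kappa,\epsilon$ and $c'$.
\end{Lemma}

\begin{proof}
We define a statistic $H$, bound it from above for true data and from below for manufactured data, and compare the bounds. Constants in this proof do not depend on $\lambda$.

Put $D=\e^{18\kappa t^2}$. The assumptions give $m\ge n/C$, $\nu\le Cm/n$ and $D\le\nu^{1/(8K\kappa^2)}$. Consequently,
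\begin{equation}\label{D}
D-1\le\frac{\nu-1}{2\kappa^2},\qquad D^2\le\nu\le\frac{Cm}n,\qquad D\le Cn^{1/8},\qquad t^2\le C\log n .
\end{equation}

\noindent Step 1. Let $\beta=O\theta/\sqrt N$, $X=\X O$, $\Gamma=O'\Sigma O$, $\Omega=\Gamma^{-1}$ and $\Lambda=\kappa I_m-\Gamma\succeq0$. Introduce side information $U$ which, given $\theta$, is $\N(\Lambda\theta,\Lambda)$ and independent of all data. Let $P$ denote the joint law when $(\X,Y)$ is a true regression sample. Let $Q$ denote the joint law when $(\X,Y)$ is produced from $Z$ by a kernel whose error is within $1/n$ of the deficiency. The two laws of $(\theta,U,X,Y)$ are at distance
\begin{equation}\label{dist}
\delta_n\le\delta(\cG_N,\cR_n)+o(1).
\end{equation}

The likelihood of $\theta$ based on $(Z,U)$ is proportional to $\exp(\theta'y-\kappa\|\theta\|^2/2)$, where
\[
y=\sqrt NO'\Sigma Z+U,\qquad y\mid\theta\sim\N(\kappa\theta,\kappa I_m).
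\]
This is the Hubbard--Stratonovich decoupling, as used by \citet{BB}. Under $Q$, the coordinates of $\theta$ are therefore independent given $\mathcal F=\sigma(Z,U,\X,Y)$. Let $\mu_j$, $v_j$ and $w_j$ be the conditional mean, variance and second moment of $\theta_j$. They are functions of $y_j$ and hence i.i.d.\ over $j$. We have $v_j\le w_j$ and $\E w_j=\tau$, and by Lemma~\ref{lem:post},
\begin{equation}\label{mom}
\E\mu_j^2\le\kappa\tau^2D,\qquad\E\mu_j^4\le C\tau^4D,\qquad\E w_j^3\le\tau^3D .
\end{equation}

Put $\epsilon_1=\epsilon/(1+\epsilon)$ and $\zeta=\epsilon_1/(12\kappa^2)$. Let $\ell_1\ge\ell_2\ge\dots$ be the eigenvalues of $\Omega^{1/2}X'X\Omega^{1/2}$, let $\Pi$ project onto its $r$ leading eigenvectors, and let $B=\Omega^{1/2}\Pi\Omega^{1/2}$. By Lemma~\ref{lem:event}, we can choose $r$ with $n/C\le r\le n$ so that, with $P$-probability tending to one,
\begin{gather}
(1-\zeta)\nu N\le\ell_r\le\ell_1\le2\nu N,\label{g1}\\
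(1-\zeta)\,r\Omega_{jj}/m\le B_{jj}\le(1+\zeta)\,r\Omega_{jj}/m\quad\text{for all }j,\label{g2}\\
\|B_{SS}\|_F\le C\big(\sqrt n\,|S|/m+n/\sqrt m+1\big)\quad\text{for all }S\subset\{1,\dots,m\}.\label{g3}
\end{gather}
Here $B_{SS}$ is the principal submatrix. Reset $B=0$ if any of these conditions fails. Then, whatever the law of $X$, the matrix $B$ has rank at most $n$ and satisfies $0\preceq B\preceq\kappa I_m$, the bound \eqref{g3} and the upper bound in \eqref{g2}. In particular $B_{jj}\le Cn/m$. Write $B^\circ$ for $B$ with its diagonal set to zero, and $\omega=\tr\Omega/m\le\kappa$. Define
\[
\hat\theta=\tau\big(X'Y/\sqrt N+U\big),\qquad
H=(\theta-\hat\theta)'B(\theta-\hat\theta)-\sum_jB_{jj}\theta_j^2 .
\]
We call a term \emph{negligible} if it is $o(\tau\sqrt n)$ in probability under the law in question.

\medskip\noindent Step 2. Under $P$, the vector $\theta$ is independent of $X$. Condition on an $X$ that satisfies \eqref{g1}--\eqref{g3}, and put $T=X'X/N+\Lambda$, so that $\|T\|\le3\kappa\nu$. We may write $\hat\theta=\tau(T\theta+T^{1/2}\xi)$ with $\xi$ standard normal and independent of $\theta$. Hence
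\begin{align*}
H={}&\theta'B^\circ\theta-2\tau\,\theta'BT\theta+\tau^2\xi'T^{1/2}BT^{1/2}\xi\\
&+\tau^2\theta'TBT\theta-2\tau\,\theta'(I_m-\tau T)BT^{1/2}\xi .
\end{align*}
Recall that $\tau\nu=\lambda/\sqrt n$. The fourth term is nonnegative with mean at most $C\tau^3\nu^2n$. The fifth is centered with variance at most $C\tau^3\nu n$ for large $n$. Both are negligible. The third has mean $\tau^2\tr(BT)$ and variance at most $C\tau^4\nu^2n=o(\tau^2n)$.

The second term has mean $-2\tau^2\tr(BT)$. For any square matrix $M$,
\[
\Var(\theta'M\theta)\le2\tau^2\|M\|_F^2+\tau t^2\sum_jM_{jj}^2 .
\]
Since $B\succeq0$, we have $(BT)_{jj}^2\le B_{jj}(TBT)_{jj}$, and so $\sum_j(BT)_{jj}^2\le Cn^2\nu^2/m\le Cn\nu$. The variance of the second term is thus at most $C\tau^2n(\tau^2\nu^2+t^2\tau\nu)$, which is $o(\tau^2n)$ by \eqref{D}.

Finally, $\tr(B\Gamma)=r$, so \eqref{g1} and \eqref{g2} give
\[
\tr(BT)\ge a_P:=r\big[(1-\zeta)\nu-1+(1-\zeta)\kappa\omega\big].
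\]
With $\chi_P=\theta'B^\circ\theta/(\tau\sqrt n)$, we conclude that
\begin{equation}\label{HP}
\frac H{\tau\sqrt n}\le\chi_P-\frac{\tau a_P}{\sqrt n}+o_P(1),\qquad\E_P\chi_P=0,\quad\E_P\chi_P^2\le2\kappa^2 .
\end{equation}

\noindent Step 3. Under $Q$, put $\bar\theta=\theta-\mu$ and $\Delta=\mu-\hat\theta$. Both $B$ and $\Delta$ are $\mathcal F$-measurable, and
\begin{equation}\label{dec}
H=\bar\theta'B^\circ\bar\theta+\big(\Delta'B\Delta+2\bar\theta'B\Delta\big)-\sum_jB_{jj}\mu_j^2-2\sum_jB_{jj}\mu_j\bar\theta_j .
\end{equation}
The kernel may make $B$ and $\Delta$ depend on $Z$ in any way, so our bounds must be uniform in them.

The bracket in \eqref{dec} vanishes if $\Delta'B\Delta=0$. Otherwise it is at least $-(\bar\theta'B\Delta)^2/\Delta'B\Delta$. Put $q_j=(B\Delta)_j^2/\Delta'B\Delta$, so that $q_j\le B_{jj}$ and $\sum q_j\le\kappa$. By H\"older's inequality, the conditional mean of the negative part of the bracket is at most
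\[
\sum_jv_jq_j\le\Big(\sum_jv_j^3q_j\Big)^{1/3}\Big(\sum_jq_j\Big)^{2/3}\le C\Big(\frac nm\sum_jw_j^3\Big)^{1/3}.
\]
By \eqref{mom}, its expectation is at most $C\tau(nD)^{1/3}$. The negative part is therefore negligible.

The last term of \eqref{dec} has second moment $4\E\sum B_{jj}^2\mu_j^2v_j\le Cn^2\tau^3D/m=o(\tau^2n)$, so it is negligible too. Next,
\[
\sum_jB_{jj}\mu_j^2\le(1+\zeta)\frac rm\sum_j\Omega_{jj}\mu_j^2 .
\]
The right side is a sum of independent terms. Its variance is at most $Cn^2\tau^4D/m=o(\tau^2n)$, and its mean is at most $\tau^2a_Q$, where
\[
a_Q:=(1+\zeta)r\kappa\omega D .
\]

It remains to treat $\bar\theta'B^\circ\bar\theta$. Given $\mathcal F$, it is centered with variance at most $2|v|_B^2$, where $|v|_B^2=\sum_{i,j}B_{ij}^2v_iv_j$. The matrix $(B_{ij}^2)$ is positive semidefinite, so $|\cdot|_B$ is a seminorm, and $|{\bf 1}_S|_B=\|B_{SS}\|_F$. Split $v$ coordinatewise at the level $x=\tau D$. Writing $\min(v,x)=\int_0^x{\bf 1}_{\{v>s\}}\,\mathrm ds$ and using \eqref{g3} and \eqref{D}, we get
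\[
|\min(v,x)|_B\le C\Big(\frac{\sqrt n}m\sum_jw_j+\frac{xn}{\sqrt m}+x\Big)\le C\sqrt n\Big(\frac1m\sum_jw_j+\tau\Big).
\]
By \eqref{mom}, the second moment of $m^{-1}\sum w_j$ is at most $\tau^2(1+D/m)$. For the remaining part of $v$ we use $\sum_iB_{ij}^2\le\kappa B_{jj}\le Cn/m$, which gives
\[
\E|(v-x)_+|_B^2\le\frac{Cn}m\sum_j\E(v_j-x)_+^2\le Cn\,\frac{\E w_1^3}x\le Cn\tau^2 .
\]
With $\chi_Q=\bar\theta'B^\circ\bar\theta/(\tau\sqrt n)$, we conclude that
\begin{equation}\label{HQ}
\frac H{\tau\sqrt n}\ge\chi_Q-\frac{\tau a_Q}{\sqrt n}-o_Q(1),\qquad\E_Q\chi_Q=0,\quad\E_Q\chi_Q^2\le C .
\end{equation}

\noindent Step 4. We have $\nu-1\ge\epsilon_1\nu$ and $D\le\nu$. By \eqref{D} and the choice of $\zeta$,
\[
\frac{a_P-a_Q}r\ge\nu-1-\zeta\nu-\kappa^2\big[D-1+\zeta(D+1)\big]\ge\frac{\nu-1}2-3\kappa^2\zeta\nu\ge\frac{\epsilon_1\nu}4 .
\]
Hence $\tau(a_P-a_Q)/\sqrt n\ge2c_0\lambda$ for a constant $c_0>0$. Couple $P$ and $Q$ so that the two versions of $(\theta,U,X,Y)$, and therefore of $H$, agree with probability $1-\delta_n$. By \eqref{HP} and \eqref{HQ},
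\[
\P(\chi_P-\chi_Q\ge c_0\lambda)\ge1-\delta_n-o(1).
\]
Under any coupling, $\chi_P-\chi_Q$ is centered with variance at most $C$. Cantelli's inequality bounds the left side by $C/(C+c_0^2\lambda^2)$. Together with \eqref{dist}, this proves the lemma.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $\liminf N/n>1$, we have $N/C\le m_N\le N$ for large $n$.

\smallskip\noindent(i) Put $m=(1-\eta/2)m_N$ and $e=e_N((1-\eta)m_N)$. Fix $\zeta\in(0,1/3)$ so small that $\sqrt n+\sqrt{m+1}\le(1-3\zeta)\sqrt N$ for large $n$. By sufficiency, $\cG_N$ is equivalent to a pair of independent observations from $\cG_{\zeta N}$ and $\cG_{(1-\zeta)N}$. We use the first to construct a set $\hat J$ such that, uniformly on $\Theta$,
\begin{equation}\label{screen}
\P(|\hat J|>m)\to0,\qquad\sqrt n\,\E\|\beta_{\hat J^c}\|^2\to0 .
\end{equation}

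For type (Q), Lemma~\ref{lem:Q}(i) with the integer $\lfloor(1-\eta)m_N\rfloor$ and $a=\eta/2$ provides a deterministic set with these properties. For type (S), take all coordinates if $p\le(1-\eta)m_N$. Otherwise use Lemma~\ref{lem:S}(i), with $a=a_n\to\infty$ so slowly that $a_n\sqrt n\,e\to0$. Since $p\le N\e^L$ and $L\ge1$, this gives $\E|\hat J|=o(N)$, and \eqref{screen} follows.

On the event $|\hat J|\le m$, apply Proposition~\ref{pr:up} to the second observation. Take $x=\zeta\sqrt N$, and let $\mathcal L$ be the space of vectors supported on $\hat J$. Then $s^2\le(1-2\zeta)N$, so the overall error is at most
\[
\P(|\hat J|>m)+\e^{-\zeta^2N/2}+7\kappa(1+\zeta^{-1})\sqrt n\,\E\|\beta_{\hat J^c}\|^2 .
\]
By \eqref{screen}, this tends to zero uniformly on $\Theta$.

\smallskip\noindent(ii) and (iii). Put $e=e_N((1+\eta)m_N)$ and $A=\liminf\sqrt n\,e\in(0,\infty]$. Let $m=\lfloor(1+\eta)m_N\rfloor$ for type (Q), and $m=p$ for type (S). For large $n$ we have $e>0$, and so $(1+\eta)m_N-1\le m\le p$ in both cases. It follows that $\nu=(\sqrt n+\sqrt m)^2/N\ge1+\epsilon$ for some fixed $\epsilon>0$. Note also that $\nu\ge m/N$. We claim that there is $c_1>0$ such that a prior as in Lemma~\ref{lem:low} exists for every fixed $\lambda\in(0,c_1A)$.

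For type (Q), let $\theta_j=\pm t$ with $t^2=\tau=\lambda/(\nu\sqrt n)$. Then \eqref{prior} holds for large $n$. If $\lambda<A/2$, then $b=t/\sqrt N$ satisfies $2mb^2\le2\lambda/\sqrt n<e$, and Lemma~\ref{lem:Q}(ii) supplies the matrix $O$.

For type (S), take $O=I_p$ and $t^2=\log\nu/(144K\kappa^3)$. Since $\nu\ge\max\{1+\epsilon,p/N\}$, we have $t^2\ge L/C$. Choose a vector $\beta^*\in\Theta$ that attains at least half of the supremum in \eqref{eS}, and put $a_j=\min\{|\beta^*|_{(j)},t/\sqrt N\}$. Then $(a_j)\in\Theta$ and $\sum a_j^2\ge c_2e$ for a constant $c_2>0$. Let $\theta$ be $\sqrt N$ times the random vector of Lemma~\ref{lem:S}(ii), with $k=\lceil\log n\rceil$. Then $|\theta_j|\le t$ and $\P(\theta/\sqrt N\in\Theta)\to1$. Since $kt^2/N=o(n^{-1/2})$,
\[
\tau\nu\sqrt n=q\,\frac{N\nu}p\sqrt n\sum_{j>k}a_j^2\ge q\big(c_2\sqrt n\,e-o(1)\big).
\]
The left side is proportional to $q$. If $\lambda<c_2A/2$, it therefore equals $\lambda$ for some $q\in(0,1/2]$. This proves the claim.

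Every subsequence has a further subsequence along which $m/n$ converges in $(0,\infty]$. Along it, Lemma~\ref{lem:low} gives $\liminf\delta(\cG_N,\cR_n)\ge\lambda^2/(\lambda^2+C_0)$, with $C_0$ independent of $\lambda$. This proves (ii). If $A=\infty$, then $\lambda$ can be taken arbitrarily large, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:near}]
Let $N=(1+\epsilon)n$. Then $m_N=(\sqrt{1+\epsilon}-1)^2n$. The functions $e_N$ and $e_n$ are nonincreasing and agree up to constant factors. If \eqref{crit} fails for some $a$, choose $\epsilon$ with $2m_N\le an$. Theorem~\ref{th:main}(ii), applied along a subsequence, shows that the first relation in \eqref{near} fails.

Now assume \eqref{crit}. Theorem~\ref{th:main}(i) gives the first relation in \eqref{near}. For the second we verify the hypothesis of Proposition~\ref{pr:down}. A diagonal argument gives positive integers $k_n=o(n)$ with $\sqrt n\,e_n(k_n)\to0$.

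For type (Q), let $\mathcal J_n$ consist of the set in Lemma~\ref{lem:Q}(i) with $m=k_n$ and $a=1/2$. For type (S) with $p\le k_n$, let it consist of the full index set. For type (S) with $p>k_n$, we have $\sum\min\{\beta_j^2,1/n\}=o(n^{-1/2})$ uniformly on $\Theta$. Thus, for large $n$, at most $\sqrt n$ coordinates exceed $n^{-1/2}$ in absolute value, and the others have vanishing total norm. Take for $\mathcal J_n$ all sets of size at most $\sqrt n$. By \eqref{ass}, $\log|\mathcal J_n|\le C\sqrt n\log n=o(n)$.
\end{proof}

\section{Approximate sparsity: two examples}\label{sec:example}

Fix a square-summable sequence $b_1\ge b_2\ge\dots\ge0$. According to whether the order of importance of the predictors is known or not, the decay assumption defines one of the sets
\[
\Theta^{\rm ord}=\{\beta:|\beta_j|\le b_j,\ j\le p\},\qquad
\Theta^{\rm unord}=\{\beta:|\beta|_{(j)}\le b_j,\ j\le p\}.
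\]
They are of types (Q) and (S), respectively. Proposition~\ref{pr:down} applies to both, with $\mathcal J_n$ the sets of size at most $\sqrt n$. So regression always reproduces $\cG_{(1-\epsilon)n}$ on these sets. For the other direction, define the critical ratio
\[
\gamma^*=\inf\{\gamma>1:\delta(\cG_{\gamma n},\cR_n)\to0\}.
\]
On these two sets, $\gamma^*=1$ is the same as equivalence up to $o(n)$ observations.

\begin{Corollary}\label{cor:prop}
Assume \eqref{ass} and $p/n\to c\in(0,\infty)$.
\begin{enumerate}
\item For $\Theta^{\rm ord}$, $\gamma^*=1$ if $\sum_{j>m}b_j^2=o(m^{-1/2})$ or, equivalently, $b_j=o(j^{-3/4})$. Otherwise $\gamma^*=(1+\sqrt c)^2$.
\item For $\Theta^{\rm unord}$, $\gamma^*=1$ if $b_j=o(j^{-1})$. Otherwise $\gamma^*=(1+\sqrt c)^2$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Let $N=\gamma n$. If $\gamma>(1+\sqrt c)^2$, then $e_N((1-\eta)m_N)=0$ for small $\eta$ and large $n$. Hence $\gamma^*\le(1+\sqrt c)^2$. If $1<\gamma<(1+\sqrt c)^2$, choose $\eta>0$ and $c_1<c_2<c$ with $(1+\eta)m_N=c_1n$.

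(i) The two conditions are equivalent because $b_j$ is monotone, and they imply \eqref{crit}. If they fail, then $b_i\ge i^{-3/4}/C$ for infinitely many $i$. For large such $i$ and $n=\lfloor i/c_2\rfloor$,
\[
e_N(c_1n)\ge(i-c_1n)b_i^2\ge n^{-1/2}/C .
\]
Theorem~\ref{th:main}(ii) applies along this subsequence.

(ii) If $b_j=o(j^{-1})$, then for every $a>0$,
\[
\sqrt n\sum_j\min\{b_j^2,1/n\}\le a+\sqrt n\sum_{j>a\sqrt n}b_j^2=a+o(1).
\]
Since $L$ is bounded, this gives \eqref{crit}. Otherwise $b_i\ge1/(Ci)$ for infinitely many $i$. For $n=i^2$ we get $e_N(c_1n)\ge i\min\{b_i^2,1/N\}\ge n^{-1/2}/C$, and we conclude as before.
\end{proof}

The tail condition of \citet{JL}, imposed on the envelope, is therefore necessary and sufficient in the ordered case. Their example $b_j=j^{-1}$ has $\gamma^*=1$ when the order is known and $\gamma^*=(1+\sqrt c)^2$ when it is not. The latter is $4$ for $c=1$ and about $17.3$ for $c=10$, the two ratios used in their simulations. Neither value depends on the KMS parameter $\rho$.

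For power decay, Theorem~\ref{th:main} also covers $p\gg n$.

\begin{Corollary}\label{cor:power}
Assume \eqref{ass}, $\liminf N/n>1$ and $\limsup N/(\sqrt n+\sqrt p)^2<1$. Let $b_j=j^{-\alpha}$ with $\alpha>1/2$, and put
\[
\lambda_n=\begin{cases}\sqrt n\,N^{1-2\alpha}&\text{for }\Theta^{\rm ord},\\[2pt]
\sqrt n\,\big(N^{-1}\log(\e+p/N)\big)^{1-1/(2\alpha)}&\text{for }\Theta^{\rm unord}.\end{cases}
\]
Then $\delta(\cG_N,\cR_n)\to0$ if and only if $\lambda_n\to0$. If $\lambda_n\to\infty$, then $\delta(\cG_N,\cR_n)\to1$.
\end{Corollary}

\begin{proof}
The assumptions give $N/C\le m_N\le N$ and $\limsup m_N/p<1$. For small $\eta$, comparing the sums in \eqref{eQ} and \eqref{eS} with integrals shows that $\sqrt n\,e_N((1\pm\eta)m_N)$ lies between two constant multiples of $\lambda_n$. Apply Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
For $\Theta^{\rm ord}$ with $b_j=j^{-1}$, Proposition~\ref{pr:up} quantifies the excess of observations. Take $\sqrt n\ll m\le n$, $x=\sqrt m$ and $\sqrt N=\sqrt n+4\sqrt m$, and let $\mathcal L$ be spanned by the first $\min(m,p)$ coordinate vectors. Then \eqref{up} is at most $\e^{-m/2}+C\sqrt n/m$. Hence $\delta(\cG_N,\cR_n)\to0$ whenever $(N-n)/n^{3/4}\to\infty$.
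\end{remark}

\appendix
\section{Appendix}
\subsection{Technical lemmas}

\begin{Lemma}\label{lem:post}
Let $\theta$ be a symmetric random variable with $|\theta|\le t$ and variance $\tau$, and let $y\mid\theta\sim\N(\kappa\theta,\kappa)$. Put $\mu=\E(\theta\mid y)$, $w=\E(\theta^2\mid y)$ and $D=\e^{18\kappa t^2}$. Then
\[
\E\mu^2\le\kappa\tau^2D,\qquad\E\mu^4\le11\kappa^2\tau^4D,\qquad\E w^3\le\tau^3D .
\]
\end{Lemma}

\begin{proof}
Let $\E_0$ refer to $y\sim\N(0,\kappa)$. By symmetry, the density of $y$ relative to this law is
\[
\phi(y)=\E_\theta\big[\cosh(\theta y)\,\e^{-\kappa\theta^2/2}\big]\ge\e^{-\kappa t^2/2},
\]
where $\E_\theta$ averages over $\theta$ only. Bayes' formula and $|\sinh x|\le|x|\cosh x$ give $w\phi\le\tau\cosh(ty)$ and $|\mu|\phi\le\tau|y|\cosh(ty)$. Using $\cosh^kx\le\cosh kx$ and $\E_0\cosh(ay)=\e^{\kappa a^2/2}$, we obtain
\begin{align*}
\E\mu^2&\le\tau^2\e^{\kappa t^2/2}\,\E_0[y^2\cosh(2ty)]=\kappa\tau^2(1+4\kappa t^2)\,\e^{5\kappa t^2/2},\\
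\E\mu^4&\le\tau^4\e^{3\kappa t^2/2}(\E_0y^8)^{1/2}(\E_0\cosh(8ty))^{1/2}=\sqrt{105}\,\kappa^2\tau^4\e^{35\kappa t^2/2},\\
\E w^3&\le\tau^3\e^{\kappa t^2}\,\E_0\cosh(3ty)=\tau^3\e^{11\kappa t^2/2}.
\end{align*}
Each of these implies the corresponding claim.
\end{proof}

\begin{Lemma}\label{lem:event}
In the setting of Lemma~\ref{lem:low}, let $\zeta\in(0,1/2)$. There is $a\in(0,1)$, depending only on $\zeta$ and $c'$, such that \eqref{g1}--\eqref{g3} hold for $r=\lceil an\rceil$ with $P$-probability tending to one.
\end{Lemma}

\begin{proof}
The $n\times m$ matrix $G=X\Omega^{1/2}$ is standard normal, and $\nu N=(\sqrt n+\sqrt m)^2$. The upper bound in \eqref{g1} follows from (F1). If $c'=\infty$, so does the lower bound, with $a=1/2$. If $c'<\infty$, the empirical spectral distribution of $G'G/n$ converges weakly in probability to the law of \citet{MP}. This law gives positive mass to every left neighborhood of $(1+\sqrt{c'})^2$, so the lower bound holds for small $a$.

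By rotation invariance, $\Pi$ is a uniformly distributed projection of rank $r$. Hence $B_{jj}/\Omega_{jj}$ has the law of $\sum_{i\le r}g_i^2/\sum_{i\le m}g_i^2$ with independent standard normal $g_i$. Chi-square tail bounds show that \eqref{g2} fails with probability at most $4m\e^{-r/C}$. This tends to zero because $m\le n^K$.

For \eqref{g3}, note that $\Pi\preceq G'G/\ell_r$, and that $\ell_r\ge m/2$ under \eqref{g1}. Let $V_S$ consist of the columns of $G\Omega^{1/2}$ indexed by $S$. Then $0\preceq B_{SS}\preceq2V_S'V_S/m$, and so
\[
\|B_{SS}\|_F\le2\|V_S\|_4^2/m,
\]
where $\|V\|_4=(\tr(V'V)^2)^{1/4}$ is the Schatten norm of order four. The second moments of the Wishart distribution give
\[
\E\|V_S\|_4^4=n(n+1)\tr(\Omega_{SS}^2)+n(\tr\Omega_{SS})^2\le\kappa^2(2n^2m+n|S|^2).
\]
The map $G\mapsto\|V_S\|_4$ is $\sqrt\kappa$-Lipschitz for the Frobenius norm. By (F1), outside an event of probability at most $2^m\e^{-2m}$,
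\[
\|V_S\|_4\le\sqrt\kappa\,(2n^2m+n|S|^2)^{1/4}+2\sqrt{\kappa m}\qquad\text{for all }S .
\]
Squaring and dividing by $m$ gives \eqref{g3}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bauerschmidt and Bodineau(2019)]{BB}
Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2582--2588.

\bibitem[Brown et al.(2002)]{BCLZ}
Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. \emph{Ann. Statist.} 30, 688--707.

\bibitem[Brown and Low(1996)]{BL}
Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24, 2384--2398.

\bibitem[Brown and Zhang(1998)]{BZ}
Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26, 279--287.

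\bibitem[Davidson and Szarek(2001)]{DS}
Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.

\bibitem[Devroye et al.(2018)]{DMR}
Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

\bibitem[Dicker(2012)]{Dicker}
Dicker, L. (2012). Optimal estimation and prediction for dense signals in high-dimensional linear models. arXiv:1203.4572.

\bibitem[Donoho et al.(1990)]{DLM}
Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1416--1437.

\bibitem[Golubev et al.(2010)]{GNZ}
Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. \emph{Ann. Statist.} 38, 181--214.

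\bibitem[Guo et al.(2024)]{GGWM}
Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

\bibitem[Hansen and Torgersen(1974)]{HT}
Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. \emph{Ann. Statist.} 2, 367--373.

\bibitem[Ingster et al.(2010)]{ITV}
Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 1476--1526.

\bibitem[Jirak et al.(2026)]{JMR}
Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

\bibitem[Jokubaitis and Leipus(2022)]{JL}
Jokubaitis, S. and Leipus, R. (2022). Asymptotic normality in linear regression with approximately sparse structure. arXiv:2203.04154.

\bibitem[Le Cam(1974)]{LeCam}
Le Cam, L. (1974). On the information contained in additional observations. \emph{Ann. Statist.} 2, 630--649.

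\bibitem[Le Cam and Yang(2000)]{LY}
Le Cam, L. and Yang, G. L. (2000). \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.

\bibitem[Marchenko and Pastur(1967)]{MP}
Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 457--483.

\bibitem[Meister(2011)]{Meister}
Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. \emph{Ann. Statist.} 39, 1471--1495.

\bibitem[Nussbaum(1996)]{Nussbaum}
Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.

\bibitem[Raskutti et al.(2011)]{RWY}
Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.

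\bibitem[Rei{\ss}(2008)]{Reiss}
Rei{\ss}, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.} 36, 1957--1982.

\end{thebibliography}
\end{document}
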